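# Convergence Rates of Digital Diffusion Network Algorithms with Bounded, Gaussian and Cauchy-Type Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how far the logarithmic convergence rate of gradient annealing can be improved by the choice of the perturbing noise. We consider independent additive noise, a prescribed number $n$ of iterations, step sizes at most one, and energies with a 1-Lipschitz gradient and a bounded number of uniformly nondegenerate critical points. With a constant step size, uniformly distributed noise, and one deterministic table of amplitudes for the whole class, the energy error is at most $(\ln n)^{-2+o(1)}$ outside an event of probability $\exp(-n^{c/\ln\ln n})$. At this level of confidence the exponent 2 is optimal among constant-step algorithms with independent symmetric noise. With Gaussian noise, no schedule brings the worst-case mean error below $(\ln n)^{-1-o(1)}$. With symmetric Cauchy-type noise, that error does not tend to zero.

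**Key words:** Global optimization, Diffusion network, Rate of convergence, Bounded noise, Cauchy noise

## 1. Introduction

This work determines what can be gained by changing the noise in a recursive annealing algorithm. The algorithm comes from the diffusion network of Wong (1991), whose digital version was developed by Cai et al. (1995) and Yin et al. (2000). When the network's mobility function $f$ is identically one, it reads

$$v_{k+1}=v_k-a_k\nabla\mathcal E(v_k)+\xi_k. \tag{1.1}$$

Each node stores one number, reads one partial derivative, and adds noise. The energy $\mathcal E$ is never evaluated, and no earlier state is remembered.

Under logarithmic cooling, convergence to the global minimum goes back to Chiang et al. (1987) and Gelfand and Mitter (1991). Rates were obtained by Pelletier (1998) and Yin (1999), and for digital networks by Yin and Kelly (2002). In the last paper the estimation error has order $(\ln k)^{-1/2}$, so the energy error has order $1/\ln k$. Its authors single out the improvement of this rate as the main open problem and suggest Cauchy-type noise.

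Related work leaves this problem open. For Langevin annealing, the known bounds on the probability of ending in a wrong well are powers of the running time (Holley et al., 1989). For finite-state annealing, Catoni (1992) showed that a power is the best possible. The Cauchy proposals of Szu and Hartley (1987) and the algebraically convergent method of Engquist et al. (2022) use values of the energy. Pavlyukevich (2008) showed that diffusions driven by stable noise with power-law cooling need not select the global minimum. Restarted Langevin algorithms are studied by Kontoyiannis and Meyn (2026).

We consider (1.1) with $a_k\le1$ and a prescribed horizon $n$, on the class of nondegenerate energies defined in Section 2. We prove the following.

1. Suitably scaled i.i.d. uniform noise and a constant step give error $(\ln n)^{-2+o(1)}$ uniformly over the class. For each fixed energy, the mean error is eventually at most $\exp(-n^{c/\ln\ln n})$.
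2. With symmetric noise having a power tail of index less than two, one fixed double well defeats every schedule.
3. With Gaussian noise, every schedule has worst-case mean error at least $c/(\ln n\ln\ln n)$. On suitable fixed double wells, the error decays at most polynomially.
4. With a constant step and arbitrary independent symmetric noise, accuracy $c(\ln n\ln\ln n)^{-2}$ cannot be guaranteed with failure probability below $\exp(-(\ln n)^3)$. The worst-case mean error is at least $(\ln n)^{-40}$.

Thus the rate can be improved, by making the tails lighter. A burst of bounded kicks can supply only a limited amount of energy, and with $m$ kicks per unit time this limit is sharp to order $m^{-2}$. The burst produces a desired barrier crossing with probability roughly $e^{-m}$. Barriers that differ by $\delta$ can therefore be distinguished in time roughly $\exp(\delta^{-1/2})$.

The second-order accuracy resembles that of symmetric splitting (Strang, 1968), and the energy limit resembles threshold accepting (Dueck and Scheuer, 1990). To handle several wells we nest the bursts, in the spirit of the cycle decompositions of Freidlin and Wentzell (1984) and Hajek (1988). The main difficulty is to do so without knowing the landscape and with only $O(\ln(1/\delta))$ levels of nesting.

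Section 2 gives the assumptions. Section 3 constructs the schedule and derives its rate. Section 4 proves the lower bounds, and Section 5 contains further remarks. Throughout, $K$ and $c$ denote large and small positive constants whose values may change. They depend only on the parameters of the class and, in Theorem 4.1, on the law of the noise.

## 2. Recursive algorithm

We run (1.1) in $\mathbb R^r$ from $v_0=0$. Fix an integer $w$ and numbers $R,\kappa>0$. Let $\mathcal C$ be the class of energies satisfying the first two conditions below.

**(A1)** $\inf\mathcal E=0$, and $|\nabla\mathcal E(x)-\nabla\mathcal E(y)|\le|x-y|$ for all $x,y$.

**(A2)** The set $\mathsf M=\{\nabla\mathcal E=0\}$ is nonempty, has at most $w$ points, and lies in $\{|x|\le R\}$. Moreover, $|\nabla\mathcal E(x)|\ge\kappa\,\mathrm{dist}(x,\mathsf M)$ for all $x$.

**(A3)** The steps $a_k\in(0,1]$ are deterministic. The vectors $\xi_k$ are independent, and $\xi_k$ has the same law as $-\xi_k$.

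By (A1), $\mathcal E\ge|\nabla\mathcal E|^2/2$, so $\mathcal E$ is coercive and attains its minimum. Also $\mathcal E\le2R^2$ on $\{|x|\le R\}$. We list the critical values, with repetitions if necessary, as $0=e_1\le\dots\le e_w$, and put $e_{w+1}=\infty$.

REMARK 2.1. A *schedule* is a choice of steps and noise laws satisfying (A3). It may depend on $n$ and on $r,w,R,\kappa$, but not on $\mathcal E$. It need not be monotone, so restarts of the gain sequences are allowed. The normalization $\inf\mathcal E=0$ gives the algorithm no information.

## 3. Rates of convergence

THEOREM 3.1. *Let the $W_{\alpha,k}$ be i.i.d. uniform on $[-1,1]$. There is a constant $K_*$ such that, for all large $n$ and*

$$\delta_n:=K_*\frac{(\ln\ln n)^6}{(\ln n)^2}\le\delta\le\frac12,$$

*there are a step size $\varepsilon\in[c\delta,\delta]$ and deterministic amplitudes $b_{\alpha,k}\in[0,1]$ with the following property. If $a_k=\varepsilon$ and $\xi_{\alpha,k}=b_{\alpha,k}W_{\alpha,k}$, then*

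$$\sup_{\mathcal E\in\mathcal C}P(\mathcal E(v_n)>\delta)\le\exp\bigl(-n^{c/\ln(1/\delta)}\bigr),$$

*and $\mathcal E(v_n)\le K$ surely.*

COROLLARY 3.2. *There is a sequence of such schedules for which $\sup_{\mathcal C}E\,\mathcal E(v_n)\le K\delta_n$ and, for each fixed $\mathcal E\in\mathcal C$ and all sufficiently large $n$,*

$$E\,\mathcal E(v_n)\le\exp\bigl(-n^{c/\ln\ln n}\bigr).$$

### 3.1. ENERGY BOUNDS

Let $\tau$ be the reciprocal of a large integer and let $\varepsilon=\tau^2$. Let $\Phi$ be the composition of $1/\tau$ noise-free steps. We inject noise only in the last step of each group of $1/\tau$ steps. A group then acts as a *kick* $x\mapsto\Phi x+z$. Our Liapunov function is

$$H(x)=\tfrac12\bigl[\mathcal E(x)+\mathcal E(\Phi x)\bigr].$$

Note that $\mathcal E/2\le H\le\mathcal E$. For $p\in\mathsf M$, we have $H(p)=\mathcal E(p)$ and $|H(x)-H(p)|\le|x-p|^2$.

LEMMA 3.3. *There is a constant $K_0$ such that the following hold for small $\tau$ and all $x,z$.*

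(a) *$H$ is nonincreasing on the segment from $x$ to $\Phi x$, and $H(\Phi x)\le H(x)-\tau|\nabla\mathcal E(x)|^2/2$.*

(b) $H(\Phi x+z)\le H(x)+(1+K_0\varepsilon)|z|^2/(4\tau)$.

(c) *The displacement $z=x-\Phi^2x$, which leads from $\Phi x$ back to $x$, satisfies*
$$|z|^2/(4\tau)\le(1+K\varepsilon)[H(x)-H(\Phi x)].$$

*Proof.* The map $\ell(x)=x-\Phi x$ is $K\tau$-Lipschitz. The gradients $g_i$ used in computing $\Phi x$ have mean $\ell(x)/\tau$ and differ from it by at most $K|\ell(x)|$. Each step lowers $\mathcal E$ by $(1+O(\varepsilon))\varepsilon|g_i|^2$. Splitting $\sum|g_i|^2$ into mean and variance gives

$$\mathcal E(x)-\mathcal E(\Phi x)=(1+O(\varepsilon))\,|\ell(x)|^2/\tau. \tag{3.1}$$

For (a), put $g=\nabla\mathcal E(x)$ and $y=x-\lambda\ell(x)$, $0\le\lambda\le1$. Both $y$ and $\Phi y$ have $\lambda$-derivative $-\tau g+O(\tau^2|g|)$ almost everywhere. The gradient at both points is $g+O(\tau|g|)$. Hence $dH(y)/d\lambda\le-\tau|g|^2/2$.

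For (b), put $x'=\Phi x+z$, $\ell=\ell(x)$, $\ell'=\ell(x')$, and

$$u=(\ell+\ell')/2,\qquad d=\Phi x'-x,\qquad \sigma=|u|+|d|.$$

Then $z=2u+d$. Since $x'-x=d+\ell'$, we have $|\ell-\ell'|\le K\tau\sigma$, and hence $|g-u/\tau|\le K\sigma$. By (3.1) and (A1),

$$\begin{aligned}
H(x')-H(x)&=\tfrac12[\mathcal E(x')-\mathcal E(\Phi x')]+\tfrac12[\mathcal E(x)-\mathcal E(\Phi x)]+\mathcal E(x+d)-\mathcal E(x)\\
&\le\frac{|u|^2+u\cdot d}{\tau}+K\tau\sigma^2+K\sigma|d|\\
&=\frac{|z|^2-|d|^2}{4\tau}+K\tau\sigma^2+K\sigma|d|.
\end{aligned}$$

As $\sigma\le|z|+2|d|$, the last two terms are at most $K\tau|z|^2+|d|^2/(4\tau)$. This proves (b).

For (c), use $|z|^2\le2|\ell(x)|^2+2|\ell(\Phi x)|^2$ and apply (3.1) twice. □

### 3.2. BURSTS

Let $N=N(w)$ be the integer supplied by Lemma 3.6 below, and put $\bar H=(N+1)(2R^2+1)$. All states considered will satisfy $H\le\bar H$.

Write $C(x,s)$ for the component of $\{H\le s\}$ containing $x$. Its *depth* is $s-\min_{C(x,s)}H$. By Lemma 3.3(a), the minimum is attained at a critical point.

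Put $\varrho=\varepsilon^2$, and let $B_p$ be the open ball of radius $\varrho$ about $p\in\mathsf M$. Outside these balls, $\Phi$ lowers $H$ by at least $c\tau\max\{\varrho^2,\min_l|H-e_l|\}$. Each dyadic range of $\min_l|H-e_l|$ therefore accounts for at most $K/\tau$ applications of $\Phi$. Thus the orbit of every $x$ enters some ball within

$$m=\lceil K\tau^{-1}\ln(1/\varepsilon)\rceil$$

applications. Call the first such ball $B_{p(x)}$, breaking ties in a fixed order. Put $Q=\varepsilon^{-m}$.

A *rest* consists of $m$ kicks with $z=0$. It stays in $C(x,H(x))$, and it has the following property:

$$\text{if }(u-\varepsilon,u'+\varepsilon]\text{ contains no }e_l,\text{ a rest maps }\{H\le u'\}\text{ into }\{H\le u\}. \tag{3.2}$$

A *burst* consists of at most $m+2$ kicks with amplitude vectors $b\in(\varrho\mathbb Z\cap[0,1])^r$. Its *price* is $(1+K_0\varepsilon)\sum|b|^2/(4\tau)$. There are at most $Q^K$ bursts. Apply Lemma 3.3(a), and then (b) to $\lambda z$ for $0\le\lambda\le1$. This shows that

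$$\text{a burst of price }\theta\text{ started at }x\text{ surely ends in }C(x,H(x)+\theta). \tag{3.3}$$

Call $p,p'\in\mathsf M$ *linked* if an orbit leads from one of $B_p,B_{p'}$ to the other within $m$ applications of $\Phi$. Let $G_s$ be the graph of links on $\{p\in\mathsf M:H(p)\le s\}$.

LEMMA 3.4. (a) *The balls about the vertices of a component of $G_s$ lie in one component of $\{H\le s+\varepsilon\}$. Conversely, if $y\in C(x,s)$ and $s\le\bar H$, then $p(x)$ and $p(y)$ are connected in $G_{s+\varepsilon}$.*

(b) *If $p,p'$ are linked, some burst of price at most $(H(p')-H(p))_++K\varepsilon$ leads from every point of $B_p$ into $B_{p'}$ with probability at least $Q^{-K}$.*

(c) *Let $\Sigma$ be the burst of $m+1$ kicks with all amplitudes $5\varrho$. Its price is at most $\varepsilon$. Started at $x$, its terminal law dominates $Q^{-K}\nu_{p(x)}$, where $\nu_p$ is uniform on $B_p$.*

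*Proof.* The first assertion of (a) follows from Lemma 3.3(a). For the second, the open sets $\bigcup_{k\le m}\Phi^{-k}B_p$ with $H(p)\le s+\varepsilon$ cover the connected set $C(x,s)$. Two of them can meet only if the corresponding points are linked.

For (b), take the nominal path that starts at $p$, follows the linking orbit forward or backward, and ends at $p'$. Forward moves need no displacement, and the two end moves need displacements of size at most $2\varrho$. Backward moves need displacements of size at most $K\tau$, whose prices telescope by Lemma 3.3(c).

Choose each amplitude between $3\varrho$ and $4\varrho$ above the absolute value of the required coordinate. This adds at most $Km\varrho\le\varepsilon$ to the price. From within $\varrho$ of one nominal point, the kick has density at least $2^{-r}$ on the $\varrho$-ball about the next. Multiplying these probabilities proves (b).

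For (c), apply the same argument to the path that follows the orbit of $x$ into $B_{p(x)}$ and then stays at $p(x)$. □

### 3.3. THE SCHEDULE

A *level* is a multiple of $\varepsilon$ in $[0,2R^2+\varepsilon]$. We construct sequences of kicks $D_i(\eta)$, called *drains*, indexed by a generation $i\ge0$ and a level $\eta$. The purpose of a drain is to bring the state a distance $\eta$ below its present ceiling.

A drain of level $\eta$ is *$t$-accurate at ceiling $s$* if, whenever $H(x)\le s$ and $C(x,s)$ has depth at least $\eta$, it leads from $x$ to a point $y$ with

$$y\in C(x,s+t),\qquad H(y)\le s-\eta+t.$$

This is required only outside a small exceptional event, specified in (3.4).

Given the drains $D(\cdot)$ of one generation, we define *attempts* and their *budgets* recursively.

- A burst of price at most $\theta$, possibly empty, is an attempt of budget $\theta$.
- If $A_1,A_2$ have budgets $\theta_1,\theta_2$, then $A_1A_2$ has budget $\theta_1+\theta_2$.
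- If also $\eta\le\min(\theta_1,\theta_2)$, then $A_1D(\eta)A_2$ has budget $\theta_1+\theta_2-\eta$.
- A budget may always be increased.

Words are executed from left to right. Every price and level inside an attempt is at most its budget. We use only attempts with at most $N-2$ bursts and drains. There are at most $Q^K$ of them.

A *round* of level $\theta$ is $\Sigma\,A\,D(\theta)$ followed by a rest, where $A$ has budget $\theta$. A *stage* of level $\theta$ opens with $D(\theta)$ and a rest, which we also count as a round. It then runs through all $w$-tuples of attempts of budget $\theta$, executing the $w$ rounds of each tuple. This list is repeated $J$ times.

Let $\rho_i=\varepsilon(1+\gamma)^i$, with a small constant $\gamma\in(0,1)$ chosen below. The drain $D_i(\eta)$ consists of

1. a rest;
2. the stages of all levels $\theta\le\eta-\rho_i$, in increasing order;
3. the same stages in decreasing order.

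These stages are built from the drains of generation $i+1$. If $\eta<\rho_i$, only the rest remains. The recursion therefore stops after $K\ln(1/\varepsilon)$ generations.

After a rest, $H\le2R^2+1$. At most $N$ bursts separate consecutive rests. By (3.3), $H\le\bar H$ surely.

We take $J\ge Q^K$ with $K$ large. The only exceptional events below are failures of statements about sub-drains, and one event per stage of probability at most $(1-Q^{-K})^J\le e^{-\sqrt J}$. A drain calls at most $JQ^K$ sub-drains, and we use a bounded number of statements about each. Statements about generation $i$ thus fail with probability at most $\beta_i$, where $\beta_i\le JQ^K(\beta_{i+1}+e^{-\sqrt J})$. Hence

$$\beta_i\le\beta:=(JQ)^{K\ln(1/\varepsilon)}e^{-\sqrt J}\le\frac1{4N}. \tag{3.4}$$

The statements that follow are understood up to these events.

### 3.4. PROPERTIES OF ATTEMPTS

LEMMA 3.5. *Let a round of level $\theta$ start at $x$ with $H(x)\le u$. Suppose its drains are $t$-accurate, with $t\ge\varepsilon$, at ceilings up to $s=u+\theta+Nt$ for initial states in $C(x,s)$. Then the state lies in $C(x,s)$ after each burst and drain, and $H\le u+Nt$ before the final rest.*

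*Proof.* We show by induction that an attempt of budget $\theta$ with $q$ drains stays in $C(x,u+\theta+qt)$. For bursts and plain concatenations this follows from (3.3).

Consider $A_1D(\eta)A_2$, where $A_j$ contains $q_j$ drains. The attempt $A_1$ ends in $C(x,s_1)$, where $s_1=u+\theta_1+q_1t$. This component contains $x$, so its depth is at least $\theta_1\ge\eta$. The drain therefore ends in $C(x,s_1+t)$ with $H\le s_1-\eta+t$. Then $A_2$ stays under the ceiling $s_1-\eta+t+\theta_2+q_2t$. This is the asserted ceiling, and it is at least $s_1+t$.

The burst $\Sigma$ adds at most $t$, and the final drain is treated in the same way. □

LEMMA 3.6. *There are constants $N=N(w)$ and $K_2$ with the following property. Let $e$ be a critical value and $t\ge\varepsilon$. Suppose the drains are $t$-accurate at all ceilings below $e-t$. Let $\Gamma$ be a component of $G_e$, and let $\theta<e-\min_\Gamma H$ be a level at distance at least $K_2t$ from every $e-e_l$. Then for $p\in\Gamma$ and $x\in B_p$,*

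$$\sum_AP_x\bigl(AD(\theta)\text{ ends in }\{H\le e-\theta\}\bigr)\ge Q^{-K},$$

*where the sum is over attempts of budget $\theta$.*

*Proof.* Say that $p$ *reaches* $p'$ with a given budget if, for every start in $B_p$, the probabilities of ending in $B_{p'}$, summed over attempts of that budget, are at least $Q^{-K}$. Such bounds multiply under concatenation, up to a constant factor. The later attempt may depend on the intermediate state, because we sum over all attempts. All words constructed below have length bounded in terms of $w$, and this bound defines $N$.

We first prove a claim. *Let $\Gamma'$ be a component of $G_s$ with $s\le e$. Let $p'$ be linked to $\Gamma'$, with $H(p')>s$. Then every $p\in\Gamma'$ reaches $p'$ with budget $H(p')-\min_{\Gamma'}H+Kt$.*

We use induction on $|\Gamma'|$. Put $s^*=\max_{\Gamma'}H$ and choose

$$s'\in[s^*-4(w+1)t,\ s^*-4t]\quad\text{with no critical value in }(s',s'+3t]. \tag{3.5}$$

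Call a vertex *high* if its value exceeds $s'$. Take a simple path from $p$ through $\Gamma'$ to $p'$, and cut it at its high vertices. Each piece ends at a high vertex $p''$. It is either a link between high vertices or a passage through a component $\Gamma_a$ of $G_{s'}$, and $|\Gamma_a|<|\Gamma'|$.

Put $d_a=s'-\min_{\Gamma_a}H$, and let $d\ge0$ be an upper bound for all the $d_a$. Begin with the empty attempt, assigned budget $d$.

By Lemma 3.4(b), a link between high vertices adds at most $H(p'')-s'+Kt$ to the budget. For a passage, first descend to a vertex of $\Gamma_a$, if not already there, at price $K\varepsilon$. Then apply the drain whose level is $d_a$ rounded down, followed by $\Sigma$. By accuracy at ceiling $s'+\varepsilon$, Lemma 3.4 and (3.5), the state is now in the ball about a vertex of $\Gamma_a$ with probability at least $Q^{-K}$.

By induction, that vertex reaches $p''$ with budget $H(p'')-s'+d_a+Kt$. The level of the drain is at most the budgets on its two sides, so it may be subtracted. The passage therefore also adds at most $H(p'')-s'+Kt$.

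This increment is at most $Kt$ for every piece but the last. Taking $d=(s'-\min_{\Gamma'}H)_+$ proves the claim.

Now use (3.5) with $s^*=e$, and follow a simple path from $p$ to a minimizer in $\Gamma$. If $K_2\ge4(w+1)$, every component of $G_{s'}$ has either $d_a\le\theta-K_2t$ or $d_a\ge\theta$. The component of the minimizer is of the second kind. Stop at the first vertex in a component of that kind.

The construction above, with $d=\theta-K_2t\ge0$, reaches this vertex with budget $d+Kt$. This is at most $\theta$ when $K_2$ is large. Accuracy at ceiling $s'+\varepsilon$ then shows that $D(\theta)$ ends with $H\le s'+\varepsilon-\theta+t\le e-\theta$. □

### 3.5. ACCURACY OF THE DRAINS

The next result shows that errors do not accumulate over the generations.

LEMMA 3.7. *There are constants $1=T_0\le T_1\le\dots\le T_w$ and $\gamma>0$ such that, for $0\le j\le w$, every $D_i(\eta)$ is $T_j\rho_i$-accurate at all ceilings $s<e_{j+1}-T_j\rho_i$.*

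*Proof.* The case $j=0$ is vacuous. Assume the result for $j-1$, and put $e=e_j$ and $t=t_i=2T_{j-1}\rho_i$. Then

$$\text{drains of generations }i\text{ and }i+1\text{ are }t\text{-accurate at ceilings below }e-t. \tag{3.6}$$

Put $K_1=2(w+1)(N+2)$, enlarge $K_2$ so that $K_2\ge K_1+1$, and set

$$K_3=K_2+2,\qquad K_4=w(2K_2+1)+3,\qquad K_5=2(N+1)(K_4+2).$$

Let $\mathcal D=\{e-e_l:l\le w\}$, and let $Z_i$ be its closed $K_3t_i$-neighborhood.

We may assume $e_{j+1}\ge e+3\varepsilon$, since otherwise (3.6) suffices. Let $\mathsf C$ be a component of $\{H\le\min(e_{j+1}-2\varepsilon,\bar H)\}$. Put $\mu=\min_{\mathsf C}H$ and $d=e-\mu\in\mathcal D$. For $j=w$, the set $\mathsf C$ is all of $\{H\le\bar H\}$, because $\mathsf M\subset\{|x|\le R\}$.

By (3.2), a rest maps $\mathsf C$ continuously into $\mathsf C\cap\{H\le e+\varepsilon\}$. Together with Lemma 3.3(a), this shows that $\mathsf C\cap\{H\le s\}$ is connected for every $s\ge e+\varepsilon$.

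**Claim.** *Suppose that*

$$\max(e,\mu+\eta)+K_5t_i+\bigl|Z_i\cap[0,\eta]\bigr|\le e_{j+1}, \tag{3.7}$$

*where $|\cdot|$ denotes length. Then $D_i(\eta)$, started in $\mathsf C$, ends in $\mathsf C$ with $H\le\max(e-\eta,\mu)+K_4t_i$.*

The claim implies that such a drain is $(K_4+1)t$-accurate on $\mathsf C$ at every ceiling $s\le e_{j+1}-2\varepsilon$. For $s<e-t$ this is (3.6). For $s\ge e-t$, use $\mu\le s-\eta$ and the connectedness just noted.

Moreover, $|Z_i|\le2wK_3t$. Thus (3.7) holds whenever $\mu\le s-\eta$ and $e-t\le s<e_{j+1}-T_j\rho_i$, provided that

$$T_j=2T_{j-1}(1+K_5+2wK_3).$$

It remains to prove the claim, which we do by downward induction on $i$. If $\eta<\rho_i$, it follows from (3.2). Otherwise, call a level $\theta\le\eta-\rho_i$

- *supported* if $\theta\ge d$ or $\mathrm{dist}(\theta,\mathcal D)\le(K_2+1)t$;
- *clear* if $\theta<d$ and $\mathrm{dist}(\theta,\mathcal D)\ge K_2t$.

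*Step 1: a supported stage keeps the state in $\mathsf C$.* Replacing $\eta$ by a supported $\theta$ lowers the left side of (3.7) by at least $\rho_i$. Indeed, either the maximum drops by $\eta-\theta$, or $[\theta,\theta+\rho_i]\subset Z_i$. Replacing $i$ by $i+1$ raises it by at most $\gamma(K_5+2wK_3)t$.

Choose $\gamma=1/T_w$, noting that the $T_j$ do not depend on $\gamma$. Then every drain of the stage satisfies (3.7). By induction, these drains are $2(K_4+1)t$-accurate on $\mathsf C$, and $D_{i+1}(\theta)$ maps $\mathsf C$ into

$$\mathsf C_\theta=\mathsf C\cap\{H\le\max(e-\theta,\mu)+2K_4t\}.$$

For a round started in $\mathsf C_\theta$, the ceiling in Lemma 3.5 is at most $e_{j+1}-2\varepsilon$, by the choice of $K_5$. So every round of the stage ends in $\mathsf C_\theta$.

*Step 2: low states remain low.* Suppose $H\le u$ and $u+\theta\le e-K_1t$. Choose $u'\in[u,u+w(N+2)t]$ with no critical value in $(u'-\varepsilon,u'+Nt+\varepsilon]$. Then $u'+\theta+Nt<e-t$. By (3.6), Lemma 3.5 and (3.2), every round of level at most $\theta$ preserves $\mathsf C\cap\{H\le u'\}$. After any number of such rounds, $H\le u+K_1t/2$.

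*Step 3: clear stages trap the state.* For clear $\theta$, let $\theta^+$ be the least element of $\mathcal D$ above $\theta$, and put

$$\mathsf T_\theta=\mathsf C\cap\{H\le e-\theta^++\varepsilon\}.$$

No critical value lies strictly between $e-\theta^+$ and $e-\theta+K_2t$. As in Step 2, every round of level $\theta$ therefore preserves $\mathsf T_\theta$. We show that if $\theta$ is also supported, the stage ends in $\mathsf T_\theta$ from any start in $\mathsf C$.

Let $\mathsf P=\{p(x):x\in\mathsf C_\theta\}$. Integrate Lemma 3.6 against $\nu_p$ and use (3.2). For each $p\in\mathsf P$, this gives an attempt $A_p$ such that the remainder of a round, started from $\nu_p$ after $\Sigma$, ends in $\mathsf T_\theta$ with probability at least $Q^{-K}$.

For each $p\in\mathsf P$ and each attempt $A$, also choose a successor $p'\in\mathsf P$. We require that the remainder of the round ends at some $x\in\mathsf C_\theta$ with $p(x)=p'$ with probability at least $1/(2w)$. This defines a deterministic automaton on $\mathsf P$.

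List $\mathsf P$ as $p_1,\dots,p_w$, allowing repetitions. Form a tuple whose $l$th attempt is $A_p$, where $p$ is the image of $p_l$ under the first $l-1$ attempts. By Lemma 3.4(c), this tuple leads from every point of $\mathsf C_\theta$ into $\mathsf T_\theta$ with probability at least $Q^{-K}$. It is executed $J$ times, so the stage misses $\mathsf T_\theta$ with probability at most $(1-Q^{-K})^J$.

*Step 4: the increasing sweep.* Level zero is supported, and unsupported levels are clear. The level just before a run of unsupported levels is both clear and supported, and it has the same $\theta^+$ as that run. By Steps 1 and 3, the state stays in $\mathsf C$, and it lies in $\mathsf T_\theta$ throughout each unsupported run.

*Step 5: the decreasing sweep.* Let $\theta$ be its first clear level. The earlier levels are supported. If $\theta$ is supported, its stage ends in $\mathsf T_\theta$. If not, $\theta$ is the top level, since otherwise $\theta+\varepsilon$ would be clear. In that case the state is already in $\mathsf T_\theta$ by Step 4.

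Step 2 now applies to the remainder of the sweep and gives $H\le e-\theta$ at its end. The levels below $d$ that are not clear lie in $w$ intervals of length $2K_2t$. Hence $\theta\ge\min(\eta,d)-(K_4-1)t$, which proves the claim. If there is no clear level, then $\min(\eta,d)\le(K_4-1)t$, and the bound $H\le e+\varepsilon$ after the last rest suffices. □

*Proof of Theorem 3.1.* Choose $\varepsilon=\tau^2\in[c\delta,\delta/(2T_w)]$ sufficiently small. Let $\eta$ be the least level with $\eta\ge2R^2$. The component $C(0,\eta)$ contains a global minimizer, so it has depth $\eta$. By Lemma 3.7 with $j=w$, the drain $D_0(\eta)$ ends with

$$\mathcal E\le2H\le2T_w\varepsilon\le\delta,$$

except with probability $\beta$. It uses at most $(JQ)^{K\ln(1/\varepsilon)}$ iterations.

Take $J=\lfloor n^{c_1/\ln(1/\varepsilon)}\rfloor$ with $c_1$ small. Since

$$\ln(1/\varepsilon)\ln Q\le K\varepsilon^{-1/2}\ln^3(1/\varepsilon)\le KK_*^{-1/2}\ln n,$$

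a large $K_*$ ensures $J\ge Q^K$. The number of iterations is then at most $n$, and $\beta\le ne^{-\sqrt J}\le\exp(-J^{1/3})$. Fill the remaining iterations with noise-free steps, which do not increase $\mathcal E$. □

*Proof of Corollary 3.2.* Use Theorem 3.1 with the smallest admissible $\delta$ for $\lfloor n/2\rfloor$ iterations, and switch off the noise thereafter. The uniform bound is immediate.

Now fix $\mathcal E$. When $\mathcal E(x)$ is less than half of every positive critical value, (A2) gives $|\nabla\mathcal E(x)|^2\ge2\kappa^2\mathcal E(x)$. For large $n$, on the event of success, the noise-free steps therefore multiply the energy by at most $e^{-c\varepsilon n}$. □

## 4. Lower bounds

In this section $w\ge3$, $R\ge13$, $\kappa\le10^{-3}$, and $n$ is large. It suffices to treat $r=1$, since we can add $\frac12\sum_{\alpha\ge2}v_\alpha^2$ to the energy.

### 4.1. A FAMILY OF DOUBLE WELLS

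For a 1-Lipschitz function $q$, the *$q$-chain* is

$$y_{k+1}=y_k-\frac{a_k}{100}\,q(y_k)+\xi_k.$$

We call $a_k/100$ the *duration* of step $k$. The chain is nondecreasing in its initial state, in the noise, and in $-q$.

Smooth the corners of $\min\{y,1,(6-y)/4\}$ within distance $0.1$ to obtain a concave function $g$. A *deep profile* $\tilde g$ has one of two forms:

- $\Lambda g(\cdot/\Lambda)$, with $1\le\Lambda\le1.1$;
- $g+h$, with $h$ smooth, supported in $[1.2,1.8]$, and $|h'|\le1/4$.

Its zeros are $0$ and a point $s\in[6,6.6]$. For $0\le\omega\le0.01$, define $\mathcal E(0)=0$ and

$$100\,\mathcal E'(y)=\begin{cases}\tilde g(y),&y\le s,\\ -g(s+6+4\omega-y)-\omega,&y\ge s.\end{cases}$$

This function has minima at $0$ and $o=s+6+5\omega$. It satisfies $100\,\mathcal E'(y)=(s-y)/4$ for $|y-s|\le3.9$, and

$$100\,\mathcal E(o)\ge\int_0^s\tilde g-\int_0^6g-7\omega. \tag{4.1}$$

The right side will always be positive. We start the algorithm at $y_0=o$. After translating $o$ to the origin, the energy belongs to $\mathcal C$. On the *failure event* $F=\{y_n\ge s-3.5\}$, the error is at least $\min\{\mathcal E(o),0.01\}$.

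When $q$ is linear with zero $y_*$, the variable $y_k-y_*$, divided by the product of the linear multipliers, has independent symmetric increments. Monotone comparison therefore gives two facts.

**(R1)** At any fixed time, a linear chain lies weakly on a prescribed side of its noise-free trajectory with probability at least $1/2$.

**(R2)** Suppose the force toward $y_*$ is at least $\lambda|y-y_*|$ between $y_*$ and $y_*+2(y_0-y_*)$. With probability at least $1/2$, until the chain reaches or passes $y_*$, its distance from $y_*$ is at most twice that of the noise-free linear trajectory with rate $\lambda$.

For (R2), note that a symmetric walk first leaves a symmetric interval at a prescribed end with probability at most $1/2$.

Since $100\,\mathcal E'(y)\le y$ everywhere, (R1) gives

$$P(y_k\ge0)\ge1/2\quad\text{for every }k. \tag{4.2}$$

### 4.2. CAUCHY-TYPE NOISE

THEOREM 4.1. *Let the $W_{\alpha,k}$ be i.i.d. and symmetric, with $c_1x^{-\nu}\le P(W>x)\le c_2x^{-\nu}$ for $x\ge1$, where $c_1>0$ and $0<\nu<2$. There is one $\mathcal E\in\mathcal C$ such that $P(\mathcal E(v_n)\ge c)\ge c$ for every $n$ and every schedule with $\xi_{\alpha,k}=b_{\alpha,k}W_{\alpha,k}$ and deterministic $b_{\alpha,k}$.*

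*Proof.* Take $\Lambda=1.1$ and $\omega=0$. If $y_k\ge o$ and all subsequent partial sums of the noise lie in $[-1/2,1/2]$, the chain stays at or above $o-1$. To see this, consider its last visit to $[o,\infty)$ and note that the drift is nonnegative on $[o-1,o]$.

Put $u_k=\min(1,|b_k|^\nu)$. Then $P(\xi_k>13)\ge cu_k$ and $E\min(1,\xi_k^2)\le Ku_k$. By truncation and Kolmogorov's inequality, there is $c_0>0$ such that the partial sums over any stretch with $\sum u_k\le c_0$ stay in $[-1/2,1/2]$ with probability at least $1/2$.

If the whole run is such a stretch, then $P(F)\ge1/2$. Otherwise let $k_0$ be the last index with $\sum_{k\ge k_0}u_k>c_0$. For $k\ge k_0$, consider the event that $y_k\ge0$, that $\xi_k>13$, and that the later partial sums stay in $[-1/2,1/2]$. These events are disjoint and imply $F$. By independence and (4.2), the $k$th has probability at least $cu_k/4$. Summing over $k$ completes the proof. □

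### 4.3. REDUCTION TO SHORT WINDOWS

A *block* is a run of steps of total duration at most $0.02$. On a block, write $\|\xi\|$ for the largest absolute partial sum of the noise. Changing the noise by $\zeta$ changes the terminal state of a chain by $\sum\phi_k\zeta_k$. Here $\phi_k$ is a product of difference quotients of the later steps. The last $\phi_k$ is one, and their total variation is at most $0.03$. Summation by parts gives

$$\Bigl|\sum\phi_k\zeta_k-\sum\zeta_k\Bigr|\le0.03\,\|\zeta\|. \tag{4.3}$$

A *window* $I$ is a run of consecutive blocks. Let $E_I(q)$ be the event that, for some block boundaries $k<k'$ in $I$, the $q$-chain started at $0$ at time $k$ is at or beyond the positive zero of $q$ at time $k'$.

LEMMA 4.2. *Fix a schedule and $\omega>0$, and put $S=\lceil K\ln n\ln(1/\omega)\rceil$. Either $P(F)\ge1/2$ for every deep profile, or there are at most $n$ windows of at most $2S$ blocks, not depending on $\tilde g$, such that*

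$$\sum_IP(E_I(g))\ge\frac18,\qquad P(F)\ge c\min\Bigl\{1,\sum_IP(E_I(\tilde g))\Bigr\}.$$

*Proof.* Let $\pi(k)$ be the probability that the algorithm, started at $o$ at time $k$, falls below $s-3.5$ by time $n$. This does not depend on $\tilde g$. If $\pi(0)<1/2$, the first alternative holds.

Otherwise let $k_0$ be the last index with $\pi(k_0)\ge1/2$. Cut the steps from $k_0$ onward into blocks, all but the last having duration at least $0.01$. Start a window of $2S$ blocks at every $S$th boundary, truncating at time $n$.

*The first inequality.* By reflection, the $(g+\omega)$-chain started at $-\omega$ at time $k_0$ passes $6+4\omega$ with probability at least $1/2$. Since $g(y)+\omega\le(6+4\omega-y)/4$, (R1) shows that it is at least $6$ at some boundary with probability at least $1/4$.

From any point of $(0,6)$, this chain is nonpositive at one of the next $K\ln(1/\omega)$ boundaries, if that many remain, with probability at least $c$. This takes three steps.

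- By (R1) on $[2.1,\infty)$, it reaches $(-\infty,2.1]$ within duration $K\ln(1/\omega)$ with probability at least $1/2$.
- By (R2) with $y_*=-\omega$ and $\lambda=0.1$, it then reaches $(-\infty,0]$ within a further such duration with probability at least $1/2$.
- Condition on the noise magnitudes in the remainder of that block, and let $\sigma^2$ be the sum of their squares. By the Paley–Zygmund and Kolmogorov inequalities, $\sum\xi_k\le-\sigma/2$ and $\|\xi\|\le5\sigma$ with probability at least $3/32-1/25$. By (4.3), the chain is then nonpositive at the boundary.

Consequently, with probability at least $7/8$, it is never in $(0,6)$ at $S$ consecutive boundaries. So with probability at least $1/8$, it passes from $(-\infty,0]$ to $[6,\infty)$ between two boundaries of one window. The $g$-chain started at zero then does the same.

*The second inequality.* Alternate windows are independent, so $\bigcup_IE_I(\tilde g)$ has probability at least $c\min\{1,\sum_IP(E_I(\tilde g))\}$. Decompose this union according to the last boundary $k$ from which a passage starts. That event is independent of $y_k$. By (4.2) and monotonicity, the algorithm reaches $[s,\infty)$ after time $k_0$ with at least half the probability of the union.

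From there, $F$ has probability at least $1/8$. By symmetry, with probability at least $1/2$ the chain from $s$ either remains in $(s-3.5,s+3.5)$ or leaves it upward. In the latter case, (R2) shows that with probability at least $1/2$ it reaches $o$ or stays above $s$. From $o$, it stays at or above $s-3.5$ with probability at least $1/2$, by the choice of $k_0$. □

We shall turn a passage of the $g$-chain into a passage of the $\tilde g$-chain by increasing the noise. By monotonicity, it suffices to compensate for the change of profile in each block separately.

### 4.4. GAUSSIAN NOISE

THEOREM 4.3. *For each $0<\Delta\le1/200$ there is $\mathcal E_\Delta\in\mathcal C$ such that every schedule with centered Gaussian $\xi_k$ satisfies*

$$P(\mathcal E_\Delta(v_n)\ge\Delta)\ge c\,n^{-K\Delta\ln(1/\Delta)}.$$

*In particular, $\sup_{\mathcal C}E\,\mathcal E(v_n)\ge c/(\ln n\ln\ln n)$.*

*Proof.* Take $\Lambda=1+20\Delta$ and $\omega=\Delta$. Then $\mathcal E(o)\ge\Delta$ by (4.1). The $\tilde g$-chain divided by $\Lambda$ is the $g$-chain with noise $\xi/\Lambda$.

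In a block with total variance $\sigma^2>0$, write $\xi_k=X\,\mathrm{Var}(\xi_k)/\sigma+\xi_k^\circ$. Here $X$ is standard normal and independent of the bridge $\xi^\circ$. Put $Y=\|\xi^\circ\|/\sigma$, so that $\|\xi\|\le\sigma(|X|+Y)$. By (4.3), the replacement

$$X\longmapsto X+40\Delta(|X|+Y)$$

compensates for the division by $\Lambda$. Applied in every block of $I$, it maps $E_I(g)$ into $E_I(\tilde g)$.

For fixed bridges, this map is injective, with derivative at least $1-40\Delta$ in each $X$. It multiplies Gaussian measure by at least $\exp(-K\Delta\sum(1+X^2+Y^2))$.

The pairs $(X,Y)$ are independent across blocks and uniformly sub-Gaussian. Hence the sum is at most $KS$ outside an event of probability $n^{-3}$. It follows that

$$P(E_I(\tilde g))\ge e^{-K\Delta S}\bigl[P(E_I(g))-n^{-3}\bigr].$$

Lemma 4.2 gives the first assertion. For the second, take $\Delta=1/(\ln n\ln\ln n)$. □

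### 4.5. ARBITRARY SYMMETRIC NOISE

THEOREM 4.4. *Every schedule with a constant step size satisfies*

$$\sup_{\mathcal C}P\Bigl(\mathcal E(v_n)\ge\frac{c}{(\ln n\ln\ln n)^2}\Bigr)\ge e^{-(\ln n)^3}, \tag{4.4}$$

$$\sup_{\mathcal C}E\,\mathcal E(v_n)\ge(\ln n)^{-40}. \tag{4.5}$$

*Proof.* Put $L=\ln n$ and $\omega=L^{-30}$, so that $S\le KL\ln L$. Fix a window and condition on the magnitudes $b_k=|\xi_k|$. The signs $\sigma_k$ are then independent and fair. We separate large from small magnitudes, as in Montgomery-Smith (1990). We use two choices of parameters:

- for (4.4), $M=KL$, $\vartheta=1$ and $A=c$;
- for (4.5), $M=L^5$, $\vartheta=KL^{-4}$ and $A=cL^{-2}$.

*Step 1: increasing the noise.* In each block put $u_k=\min(1,\lambda b_k)$, where $\lambda$ solves $\sum u_k^2=M$. If at most $M$ magnitudes are nonzero, take $\lambda=\infty$ and $u_k=1$ for those terms. Call a term *large* if $u_k=1$.

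Independently reset each sign to $+1$ with probability $\vartheta u_k$. Let $B$ be the resulting increase of the block sum. For finite $\lambda$, Chernoff's bound and the maximal Hoeffding inequality give

$$B\ge\frac{\vartheta M}{2\lambda},\qquad\|\xi^{\rm small}\|\le\frac{K\sqrt{ML}}{\lambda},$$

outside an event of probability $n^{-5}$.

For (4.5), declare all large terms to be *main* terms.

For (4.4), order the large terms by decreasing magnitude. Consider the walk that adds $1$ for an original plus sign and subtracts $3$ for a minus sign. The main terms are those up to its first maximum, time zero included. Their number has an exponential tail, independently across blocks. The window therefore has at most $KS$ main terms outside an event of probability $n^{-4}$.

After the maximum, every initial segment has at most three times as many plus signs as minus signs. By summation by parts, the remaining large plus terms have total magnitude at most three times that of the minus terms. The latter is at most $B/2$, because all large minus signs are reset.

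In both cases, outside an event of probability $n^{-3}$,

$$KA\|\xi-\xi^{\rm main}\|\le B/2\quad\text{in every block}. \tag{4.6}$$

On the same event, the number of main terms plus the number of blocks is at most an integer $U$. We may take $U\le KS$ for (4.4) and $U\le KSL^5$ for (4.5).

The new signs have density $\prod(1+\vartheta u_k\sigma_k)\le\exp(\sum\vartheta u_k\sigma_k)$ with respect to fair signs. Put $V=2S\vartheta^2M$. By Hoeffding's inequality, this density is at most $\exp(V+K\sqrt{VL})$, outside an event of probability $n^{-3}$ under the new law.

*Step 2: a deeper well that the main terms do not detect.* Fix a passage of the $g$-chain. In each of its blocks, rerun the chain from its position at the start of the block, using only the main terms. Mark the endpoints of these paths, and the points just before and after each main displacement. There are at most $2U$ marks.

Divide $[1.25,1.75]$ into $4U$ cells of length $\ell=1/(8U)$. At least half of them contain no mark in their interior. Let $\mathcal F$ be a nonempty set of such cells, with left endpoints $x_j$. Fix a nonzero smooth function $\chi\ge0$ supported in $(0,1)$. Let $a$ be the duration of a step.

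Suppose first that $a\le c\ell$. Put

$$\zeta(x)=A\ell^2\sum_{j\in\mathcal F}\chi\Bigl(\frac{x-x_j}{\ell}\Bigr),\qquad\Xi(x)=x+\zeta(x),\qquad h(\Xi(x))=\frac{\zeta(x)-\zeta(x-a)}a.$$

Since $g=1$ on $[1.1,1.9]$, the map $\Xi$ conjugates the noise-free $g$-step to the noise-free $(g+h)$-step. It fixes all marks. Hence the two chains, driven by the main terms, have the same endpoint in each block. Moreover,

$$\int h=\int\frac{\zeta(x)-\zeta(x-a)}a\,\zeta'(x)\,dx\ge\int(\zeta')^2-a\|\zeta''\|_\infty\int|\zeta'|\ge cA^2\ell^3|\mathcal F|.$$

If $a>c\ell$, the window has at most $KU^2$ steps. Mark every point of the paths, and use cells of length $\ell'\asymp U^{-2}$, at least half of which are unmarked. Take $h(x)=A\ell'\sum_{j\in\mathcal F}\chi((x-x_j)/\ell')$. The paths are unchanged, and $\int h\ge cA\ell'^2|\mathcal F|$.

In either case $|h|+|h'|\le KA$. With the same start and any common noise, the two chains differ by at most $KA$ within a block. The difference of their derivative weights $\phi_k$ thus has total variation at most $KA$ and last value zero. Interpolating from $\xi^{\rm main}$ to $\xi$ shows that their endpoints differ by at most $KA\|\xi-\xi^{\rm main}\|$. By (4.3) and (4.6), the increased noise compensates for this difference.

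*Step 3: counting the profiles.* For (4.4), let $\mathcal F$ consist of all unmarked cells. Then $h$ belongs to a fixed family $\mathcal H$ of size at most $2^{KU^2}$, and $\int h\ge cS^{-2}$.

For (4.5), let $\mathcal F$ be a single cell. Then $|\mathcal H|\le KU^2\le L^{12+o(1)}$ and $\int h\ge L^{-26-o(1)}$.

In both cases $\int h$ is much larger than $\omega$, and $\mathcal H$ does not depend on the window. Removing the conditioning gives

$$\sum_{h\in\mathcal H}P(E_I(g+h))\ge e^{-V-K\sqrt{VL}}\bigl[P(E_I(g))-2n^{-3}\bigr].$$

Sum over $I$ and apply Lemma 4.2. Some $h\in\mathcal H$ has

$$P(F)\ge c\,|\mathcal H|^{-1}e^{-V-K\sqrt{VL}}.$$

With the first choice of parameters, this is at least $e^{-KS^2}\ge e^{-L^3}$. With the second, $VL\le1$, so it is at least $L^{-12-o(1)}$. Together with (4.1), these bounds prove (4.4) and (4.5). □

## 5. Conclusion

For additive independent noise and energies in $\mathcal C$, the tails of the noise affect the attainable rate. Cauchy-type noise fails to converge, and Gaussian noise cannot improve on the first power of the logarithm. Bounded noise attains the second power up to iterated logarithms. By Theorem 3.1 and (4.4), this exponent is optimal for constant-step schedules when the permitted failure probability lies between $\exp(-n^{c/\ln\ln n})$ and $\frac12\exp(-(\ln n)^3)$.

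Several questions remain. For the worst-case mean error we have only placed the optimal exponent between 2 and 40. The schedule requires the horizon in advance, and its constants grow quickly with $r$ and $w$, so we make no claim of a practical gain for large images. Finally, the nonconstant mobility that confines Wong's network to the hypercube is not covered. It would require a version of Lemma 3.3 for state-dependent kicks.
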